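# A maximum principle without smallness assumptions for a hybrid optimal control problem in damped hyperelasticity with constant global volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optimal control problem for the strongly damped elastodynamics system with constant global volume, in which a functional is maximized at a free time. Court derived first-order conditions for this problem when the data are small. For a smooth stress and a time-independent surface force, we prove a Pontryagin maximum principle at every locally optimal strong solution, whatever its size. The set of control values is arbitrary, pointwise state constraints are allowed, and the Hamiltonian is piecewise constant. When the control acts at a positive distance from the free boundary, we show that the pressure associated with the volume constraint is $C^\infty$ in time, although the control is only $L^p$. The time derivative of the pressure, so far replaced by a difference quotient, can then be maximized itself. For a linear control operator, a weakly compact convex control set in a reflexive space, and a bi-Lipschitz constraint on the deformation, this problem has a solution whenever it is feasible, and it is the limit of the problems with difference quotients. If instead the control reaches the free boundary, the latter problems, without control or state constraints and with quadratic cost, have no local solution.

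**Keywords:** Nonlinear elastodynamics, Global injectivity, Hybrid optimal control, Pontryagin maximum principle, State constraints, $L^p$-maximal regularity.

**AMS classification (2020):** 49K20, 49J20, 74B20, 74H30, 35K61.

## 1 Introduction

The performance of a contracting heart can be measured by the largest rate at which the pressure rises in its cavities. Maximizing this rate is the question that led Court, Kunisch and Pfeiffer [5] to study, for simpler equations, control problems whose objective is evaluated at a free time. Court [4] then posed the problem for a hyperelastic body. He obtained first-order optimality conditions for small data, with the rate replaced by a difference quotient. The present article removes the first restriction, and it removes the second for controls acting away from the cavities.

### 1.1 Elastodynamics equations with damping and constant global volume

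Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be clamped on a part $\Gamma_D$ of its boundary and free on the rest $\Gamma_N$. Set $\Phi(u)=I+\nabla u$ and $N(u)=\operatorname{cof}(\Phi(u))n$. The displacement $u$ and the pressure $\mathfrak p=\mathfrak p(t)$ satisfy

$$
\begin{aligned}
\ddot u-\kappa\Delta\dot u-\operatorname{div}\sigma(\nabla u)&=F&&\text{in }Q=\Omega\times(0,T),\\
\kappa\partial_n\dot u+\sigma(\nabla u)n+\mathfrak pN(u)&=g&&\text{on }\Gamma_N\times(0,T),\\
\textstyle\int_\Omega\det\Phi(u)&=\textstyle\int_\Omega\det\Phi(u_0)&&\text{in }(0,T),\\
u&=0&&\text{on }\Gamma_D\times(0,T),\\
(u,\dot u)(0)&=(u_0,\dot u_0)&&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Throughout, $\kappa>0$, the stress $\sigma$ is smooth, and $g$ does not depend on time. The volume constraint is called the global injectivity condition in [4], after [1]. It does not by itself make the deformation injective. We will therefore also consider, for $y=\mathrm{Id}+u(\cdot,t)$ and a constant $\beta\ge1$, the constraint

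$$\beta^{-1}|x-x'|\le|y(x)-y(x')|\le\beta|x-x'|\qquad(x,x'\in\overline\Omega,\ t\in[0,T]).\tag{2}$$

System (1) is studied for short times in [3] and for small data in [4]. For related viscoelastic systems without volume constraint, see [10, 12]. We do not claim that every large force produces a strong solution on $[0,T]$. As Meinlschmidt, Meyer and Rehberg [14] do for the thermistor problem, we optimize over the controls that do.

### 1.2 A hybrid optimal control problem

The force is $F=f(\xi)$, where $\xi$ is the control. Write $Y=(u,\dot u,\mathfrak p)$. Given $\varepsilon\ge0$, an integer $k\ge0$ and an interval $\mathcal I\subset(0,T-\varepsilon)$, we consider

$$
\left\{
\begin{aligned}
&\max\ J(\xi,\tau)=\int_0^Tc(u,\dot u,\xi)\,dt+\phi^{(1)}\big(Y(\tau),Y(\tau+\varepsilon),\dot{\mathfrak p}(\tau),\dots,\mathfrak p^{(k)}(\tau)\big)+\phi^{(2)}(Y(T)),\\
&\text{subject to (1)},\quad \xi(t)\in U,\quad \gamma(Y(t))\le0,\quad\tau\in\mathcal I .
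\end{aligned}\right.\tag{P}
$$

For $k=0$ no derivative of the pressure appears.

The closest result is the main theorem of [4] (Theorem 4.9 there). It concerns small data, $k=0$, and no constraint on the control or the state. It gives stationarity of the Hamiltonian in $\xi$ and one integral condition for $\tau$.

Our main result, Theorem 4.4, holds at any locally optimal strong solution, for any set $U$, and with state constraints such as (2). It requires no ellipticity of $\sigma$. It states that the optimal control maximizes the Hamiltonian over $U$ at almost every time, and that the maximum is piecewise constant. The case $k\ge1$ is covered when the control acts away from $\Gamma_N$.

Maximum principles with state constraints are classical for scalar parabolic equations [9, 13]. Constancy of the Hamiltonian is proved in [6] for hybrid semilinear parabolic problems. These results do not apply to (1), where the nonlinearity contains the highest space derivatives and the boundary condition contains an unknown multiplier.

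### 1.3 On the choice of the objective function

Set

$$D_\varepsilon\mathfrak p(\tau)=\frac{\mathfrak p(\tau+\varepsilon)-\mathfrak p(\tau)}{\varepsilon}\quad(\varepsilon>0),\qquad D_0\mathfrak p(\tau)=\dot{\mathfrak p}(\tau).\tag{3}$$

The case $\varepsilon=0$ is set aside in [4, §1.3], because the functional framework gives the pressure less than half a time derivative. We prove that the pressure is in fact $C^\infty$ on $(0,T)$ whenever the force vanishes near $\Gamma_N$ (Theorem 3.5). This covers the control regions $\omega\Subset\Omega$ assumed in the analysis of [4].

For such regions, under convexity, boundedness and feasibility assumptions and with the constraint (2), we obtain optimal controls for $\varepsilon\ge0$ and a convergence rate for the optimal values as $\varepsilon\to0$ (Theorem 4.5). Proposition 4.6 shows that the gain of regularity is lost when $\omega$ contains a neighbourhood in $\Omega$ of a point of $\Gamma_N$.

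### 1.4 Methodology

We use the $L^p$ framework of [4] and, as there, define the adjoint state by transposition. Several other tools are standard:

- changes of the time variable [8, 15, 5, 6];
- approximation of convex combinations of controls by fast switching [16, 13];
- the use of calmness to obtain normal multipliers [2].

The new ingredients concern the pressure. First, averaging the velocity against $N(u)$ on surfaces parallel to $\Gamma_N$ identifies the pressure with the boundary flux of a one-dimensional heat equation. This gives the linear theory around any state. Second, the conservation of the volume enclosed by $\Gamma_N$ lets a bound on the strain control the whole solution. Third, the symmetry of the second variation of the volume allows us to differentiate the constraint in time without losing regularity.

Section 2 gives the notation and assumptions. Section 3 contains the wellposedness and regularity results. The optimality conditions are derived in Section 4, and Section 5 concludes. Two technical proofs are placed in the Appendix.

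## 2 Notation and assumptions

### 2.1 Geometric assumptions and the volume constraint

The domain $\Omega$ is bounded, connected and smooth. The disjoint sets $\Gamma_D$ and $\Gamma_N$ are nonempty unions of connected components of $\partial\Omega$. We write
$$\langle v,w\rangle_\Gamma=\int_{\Gamma_N}v\cdot w,\qquad\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\Gamma_N)<r\}.$$
Fix $r_0>0$ such that $(x',r)\mapsto x'-rn(x')$ is a diffeomorphism from $\Gamma_N\times[0,r_0]$ onto $\overline{\Omega_{r_0}}$, and this set does not meet $\Gamma_D$.

Fix $p>3$. Let $\mathbf D$ and $\mathbf D_1$ be the spaces of vector fields in $W^{2,p}(\Omega)$ and $W^{2-2/p,p}(\Omega)$, respectively, that vanish on $\Gamma_D$.

By Piola's identity, the derivative of $u\mapsto\int_\Omega\det\Phi(u)$ on $\mathbf D$ is $v\mapsto\langle v,N(u)\rangle_\Gamma$. The volume constraint is thus equivalent to $\langle\dot u,N(u)\rangle_\Gamma=0$. The second derivative is the symmetric form

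$$B_u(v,w)=\langle v,N'(u)w\rangle_\Gamma=\int_\Omega\big(\operatorname{cof}'(\Phi(u))\nabla w\big):\nabla v=B_u(w,v).\tag{4}$$

### 2.2 Functional spaces

Let $s=\frac12-\frac1{2p}$, so that $sp>1$. Define

$$
\begin{gathered}
\mathcal F=L^p(Q),\qquad\mathcal D=W^{1,p}(0,T;\mathbf D),\qquad\mathcal E=L^p(0,T;\mathbf D)\cap W^{1,p}(0,T;L^p(\Omega)),\\
\mathcal G=W^{s,p}(0,T;L^p(\Gamma_N))\cap L^p(0,T;W^{1-1/p,p}(\Gamma_N)),\\
\mathcal P=W^{s,p}(0,T),\qquad\mathcal H=W^{s+1/2,p}(0,T),\qquad\mathcal Y=\mathcal D\times\mathcal E\times\mathcal P .
\end{gathered}
$$

Fractional spaces carry their Slobodeckij norms. A subscript $t$ means that $(0,T)$ is replaced by $(0,t)$, and $\|\cdot\|_t$ is the norm of $\mathcal F_t\times\mathcal G_t\times\mathcal H_t$. A prefix $0$, as in ${}_0\mathcal E$, denotes the elements that vanish at $t=0$. We denote by $\mathcal F^1$ and $\mathcal E^1$ the scalar analogues of $\mathcal F$ and $\mathcal E$ on the interval $0<r<r_0$, with the Dirichlet condition at $r=r_0$.

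We use the following results on the heat equation ([11, Chapters II and IV], [7]).

- **(M1)** $\mathcal E\hookrightarrow C([0,T];\mathbf D_1)$, and every element of $\mathbf D_1$ is an initial value. The traces of $v$ and $\nabla v$ on $\Gamma_N$ define bounded maps from $\mathcal E$ into $W^{s+1/2,p}(0,T;L^p(\Gamma_N))$ and $\mathcal G$, respectively. The same holds for $\mathcal E^1$.
- **(M2)** The map $v\mapsto(\dot v-\kappa\Delta v,\ \kappa\partial_nv|_{\Gamma_N})$ is an isomorphism from ${}_0\mathcal E$ onto $\mathcal F\times{}_0\mathcal G$.
- **(M3)** The maps $z\mapsto(\dot z-\kappa z_{rr},z_r|_{r=0})$ and $z\mapsto(\dot z-\kappa z_{rr},z|_{r=0})$ are isomorphisms from ${}_0\mathcal E^1$ onto $\mathcal F^1\times{}_0\mathcal P$ and $\mathcal F^1\times{}_0\mathcal H$, respectively.

For $v\in\mathcal E$ and $z\in\mathcal E^1$ it follows that

$$\|v\|_{\mathcal E_t}+\|v(t)\|_{\mathbf D_1}\le C\big(\|\dot v-\kappa\Delta v\|_{\mathcal F_t}+\|\partial_nv\|_{\mathcal G_t}+\|v(0)\|_{\mathbf D_1}\big),\tag{5}$$

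$$\|z_r|_{r=0}\|_{\mathcal P_t}\le C\big(\|\dot z-\kappa z_{rr}\|_{\mathcal F^1_t}+\|z|_{r=0}\|_{\mathcal H_t}+\|z|_{t=0}\|_{W^{2-2/p,p}}\big),\tag{6}$$

with $C$ independent of $t\in(0,T]$. To see this, subtract an extension of the initial value, then extend the data by even reflection about $t$ and by zero beyond $2t$. This extension is bounded uniformly in $t$ by Hardy's inequality.

Since $p>d$, the space $\mathbb W=W^{1,p}(0,T;W^{1,p}(\Omega))$ is a Banach algebra, compactly embedded in $C(\overline Q)$. Composition with a smooth function is a $C^\infty$ map on $\mathbb W$. It is bounded on bounded sets of fields whose values lie in a compact subset of the domain of the function.

For $1/p<\theta\le1$, bounded bilinear maps preserve $W^{\theta,p}$ regularity in time. Identifying elements of $\mathbb W$ with their traces, we therefore have the continuous inclusions

$$\mathbb W\subset\mathcal G,\qquad\mathbb W\cdot\mathcal G\subset\mathcal G,\qquad\mathcal P\cdot\mathcal G\subset\mathcal G,\qquad\langle\mathcal E,\mathbb W\rangle_\Gamma\subset\mathcal H.\tag{7}$$

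Since $s<1/2$, functions of class $C^{1/2}$ in time are multipliers of $W^{s,p}(0,t)$, uniformly in $t\le T$.

**Lemma 2.1.** *If $u\in\mathcal D$ and $v,w\in\mathcal E$, then $B_u(v,w)\in\mathcal H$, with norm bounded in terms of the norms of $u,v,w$.*

*Proof.* We have $|B_u(v,w)|\le C\|v\|_{L^p(\Gamma_N)}\|\nabla w\|_{L^p(\Gamma_N)}$. By (4), the same bound holds with $v$ and $w$ exchanged. By (M1), the traces of $v,w,\nabla v,\nabla w$ are bounded in $C([0,T];L^p(\Gamma_N))$. Hence the increment of $B_u(v,w)$ between $t$ and $t'$ is at most
$$C\big(\|v(t)-v(t')\|_{L^p(\Gamma_N)}+\|w(t)-w(t')\|_{L^p(\Gamma_N)}+\|u(t)-u(t')\|_{\mathbf D}\big).$$
The claim follows from (M1). ∎

### 2.3 Assumptions on the stress, the control operator and the functionals

Let $\mathcal O=\{A\in\mathbb R^{d\times d}:\det(I+A)>0\}$ and $\mathbf Y=\mathbf D\times\mathbf D_1\times\mathbb R$. Note that $\mathcal Y\hookrightarrow C([0,T];\mathbf Y)$.

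**A1.** $\sigma\in C^\infty(\mathcal O;\mathbb R^{d\times d})$, $(u_0,\dot u_0)\in\mathbf D\times\mathbf D_1$, and $g\in W^{1-1/p,p}(\Gamma_N)$.

**A2.** $U$ is a nonempty subset of a separable Banach space $\Xi$. The map $f:\Xi\to L^p(\Omega)$ is continuous and has at most linear growth. If $k\ge1$, we also require
$$f(\xi)=0\ \text{ in }\Omega_{r_*}\text{ for all }\xi\in U,\quad\text{for some }r_*\in(0,r_0].\tag{S}$$

**A3.** The functionals $\phi^{(1)}$ on $\mathbf Y^2\times\mathbb R^k$ and $\phi^{(2)}$ on $\mathbf Y$ are Fréchet differentiable. The map $\gamma:\mathbf Y\to C(S)$ is $C^1$, where $S$ is a compact metric space. The function $c$ is continuous on $\mathbf D\times\mathbf D\times\Xi$. For each $\xi\in L^p(0,T;\Xi)$, the map $(y_0,y_1)\mapsto c(y_0,y_1,\xi)$ is Fréchet differentiable from
$$C([0,T];\mathbf D)\times\big(L^p(0,T;\mathbf D)\cap C([0,T];\mathbf D_1)\big)\quad\text{into}\quad L^1(0,T).$$

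Assumption A1 is in force throughout. It holds for the Saint Venant–Kirchhoff, Fung and Ogden stresses listed in [4], with no restriction on their parameters.

The constraint (2) fits A3. Let $S_0$ be the closure in $\overline\Omega^2\times\mathbb S^{d-1}$ of the set of triples $(x,x',\frac{x-x'}{|x-x'|})$, $x\ne x'$. For $y\in C^1(\overline\Omega)$, the quotient $[y]=\frac{y(x)-y(x')}{|x-x'|}$ extends continuously to $S_0$, and $y\mapsto[y]$ is bounded and linear. Take for $S$ two copies of $S_0$, with $\gamma=|[y]|^2-\beta^2$ on one and $\gamma=\beta^{-2}-|[y]|^2$ on the other.

**Definition 2.2.** A *state* of $F\in\mathcal F$ is a solution $Y=(u,\dot u,\mathfrak p)\in\mathcal Y$ of (1) with $\nabla u\in\mathcal O$ on $\overline Q$. A pair $(\xi,\tau)\in L^p(0,T;\Xi)\times\mathcal I$ is *admissible* if $\xi(t)\in U$ almost everywhere, $f(\xi)$ has a state $Y$, and $\gamma(Y(t))\le0$ for all $t$. Local optimality refers to the norm of $L^p(0,T;\Xi)\times\mathbb R$.

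## 3 Wellposedness results

### 3.1 $L^p$-maximal regularity for the constrained heat system

Let $N$ be the trace on $\Gamma_N$ of a vector field in $\mathbb W$, and assume that $a(t)=\|N(t)\|_{L^2(\Gamma_N)}^2$ is positive on $[0,T]$. Define
$$\Lambda(v,\mathfrak q)=\big(\dot v-\kappa\Delta v,\ \ \kappa\partial_nv+\mathfrak qN,\ \ \langle v,N\rangle_\Gamma\big).$$

**Proposition 3.1.** *(i) For $(v,\mathfrak q)\in\mathcal E\times\mathcal P$ and $t\le T$,*
$$\|v\|_{\mathcal E_t}+\|\mathfrak q\|_{\mathcal P_t}\le C\Big(\|\Lambda(v,\mathfrak q)\|_t+\|v(0)\|_{\mathbf D_1}+\|\mathfrak qN\|_{L^p(0,t;W^{1-1/p,p}(\Gamma_N))}\Big).\tag{8}$$
*The constant depends on $N$ only through an upper bound for*
$$\|N\|_{L^\infty(0,T;H^{1/2}(\Gamma_N))}+\|N\|_{C^{1/2}([0,T];L^p(\Gamma_N))}+\|\dot N\|_{L^p(0,T;L^2(\Gamma_N))}+\|1/a\|_\infty.\tag{9}$$

*(ii) The map $\Lambda$ is an isomorphism from ${}_0\mathcal E\times{}_0\mathcal P$ onto $\mathcal F\times{}_0\mathcal G\times{}_0\mathcal H$. On this space*
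$$\|v\|_{\mathcal E_t}+\|\mathfrak q\|_{\mathcal P_t}\le C\|\Lambda(v,\mathfrak q)\|_t\qquad(t\le T),\tag{10}$$
*where $C$ depends on $N$ only through upper bounds for $\|N\|_{\mathbb W}$ and $\|1/a\|_\infty$.*

The proof is given in Section A.1.

### 3.2 The system linearized around an arbitrary state

Let $A_1,A_2\in\mathbb W$ be fields of fourth-order tensors, and let $v\in\mathcal E$ and $\mathfrak p\in\mathcal P$. Define
$$\mathcal Kz=\big(-\operatorname{div}(A_1\nabla z),\ \ (A_1\nabla z+\mathfrak pA_2\nabla z)n,\ \ \langle v,(A_2\nabla z)n\rangle_\Gamma\big).$$
We consider the system

$$\dot z_0-z_1=f_0,\qquad\Lambda(z_1,\mathfrak q)+\mathcal Kz_0=(f_1,G,b).\tag{11}$$

The linearization of (1) at a state $(u,\dot u,\mathfrak p)$ corresponds to
$$N=N(u),\qquad A_1=\sigma'(\nabla u),\qquad A_2=\operatorname{cof}'(\Phi(u)),\qquad v=\dot u.$$
In that case $a>0$, because $\operatorname{cof}\Phi(u)$ is invertible.

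**Proposition 3.2.** *For all $f_0\in L^p(0,T;\mathbf D)$ and $(f_1,G,b)\in\mathcal F\times{}_0\mathcal G\times{}_0\mathcal H$, system (11) has a unique solution $Z=(z_0,z_1,\mathfrak q)\in{}_0\mathcal Y$. For $t\le T$ it satisfies*
$$\|Z\|_{\mathcal Y_t}\le CA(t),\qquad A(t):=\|f_0\|_{L^p(0,t;\mathbf D)}+\|(f_1,G,b)\|_t.$$

*Proof.* We first claim that, for $z\in{}_0\mathcal D$,
$$\|\mathcal Kz\|_t\le C\big(\|z\|_{L^p(0,t;\mathbf D)}+\|\dot z\|_{L^p(0,t;C^1(\overline\Omega))}\big).\tag{12}$$
For $t=T$, the right-hand side bounds $A_i\nabla z$ in $L^p(0,T;W^{1,p}(\Omega))\cap W^{1,p}(0,T;C(\overline\Omega))$. The claim then follows from (M1) and the product rules. For $t<T$, apply this case to the extension of $z|_{[0,t]}$ by reflection and by zero.

Now replace $\mathcal K$ by $\theta\mathcal K$ in (11), with $\theta\in[0,1]$. For a solution, put $X(t)=\|z_1\|_{\mathcal E_t}+\|\mathfrak q\|_{\mathcal P_t}$. Integration in time gives
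$$\|z_0\|_{\mathcal D_t}+\|z_0(t)\|_{\mathbf D}+\|z_1(t)\|_{L^p}\le C(A(t)+X(t)).$$
The embedding $\mathbf D\hookrightarrow C^1(\overline\Omega)$ is compact, so for every $\delta>0$
$$\|\dot z_0\|_{C^1}\le C\|f_0\|_{\mathbf D}+\delta\|z_1\|_{\mathbf D}+C_\delta\|z_1\|_{L^p}.$$
Combining these bounds with (10) and (12), and taking $\delta$ small, we get
$$X(t)^p\le CA(t)^p+C\int_0^tX^p.$$
Gronwall's lemma gives the estimate, uniformly in $\theta$. For $\theta=0$ the system is solvable by Proposition 3.1. The method of continuity gives solvability for $\theta=1$. ∎

**Corollary 3.3.** *A force has at most one state.*

*Proof.* Let $Y^1,Y^2$ be two states. The boundary condition at $t=0$ gives $\mathfrak p^1(0)=\mathfrak p^2(0)$, so $Y^1-Y^2\in{}_0\mathcal Y$. Multiplying $\sigma$ by a cut-off equal to $1$ near the ranges of $\nabla u^1$ and $\nabla u^2$, we may assume that it is smooth on $\mathbb R^{d\times d}$. Then $Y^1-Y^2$ solves (11) with zero data, where $N=N(u^1)$, $(v,\mathfrak p)=(\dot u^2,\mathfrak p^2)$, and $A_1,A_2$ are the averages of $\sigma'$ and $\operatorname{cof}'(I+\cdot)$ over the segment from $\nabla u^2$ to $\nabla u^1$. Hence $Y^1=Y^2$. ∎

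### 3.3 An a priori estimate for the state system

**Theorem 3.4.** *Assume that $\mathrm{Id}+u_0$ is injective on $\overline\Omega$. For every compact set $K\subset\mathcal O$ and every $M>0$ there is a constant $C$ with the following property. If $\|F\|_{\mathcal F}\le M$ and $F$ has a state $Y$ with $\nabla u\in K$ on $\overline Q$, then $\|Y\|_{\mathcal Y}\le C$.*

The proof is given in Section A.2. This result is needed only for Theorem 4.5.

### 3.4 Time regularity of the pressure

**Theorem 3.5.** *Let $I\subset(0,T)$ be an open interval, let $r\in(0,r_0]$, and let $K\subset\mathcal O$ be compact. Let $Y=(u,v,\mathfrak p)\in\mathcal Y$ satisfy $\|Y\|_{\mathcal Y}\le M$ and $\nabla u\in K$ on $\overline Q$. Assume that, for $t\in I$,*
$$\dot u=v,\qquad\dot v-\kappa\Delta v=\operatorname{div}\sigma(\nabla u)\ \text{ in }\Omega_r,$$
$$\kappa\partial_nv+\sigma(\nabla u)n+\mathfrak pN(u)=g\ \text{ on }\Gamma_N,\qquad\langle v,N(u)\rangle_\Gamma=0.$$
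*Then $\mathfrak p\in C^\infty(I)$. For every $m$ and every compact interval $I'\subset I$, the norm $\|\mathfrak p\|_{C^m(I')}$ is bounded by a constant that depends on $Y$ only through $K$ and $M$.*

In particular, the pressure of any state whose force vanishes in $\Omega_r\times(0,T)$ belongs to $C^\infty(0,T)$. Thus $J$ is well defined under A2.

*Proof.* Call a function *controlled* in one of our spaces if, for all $r'<r$ and $I'\Subset I$, its norm computed on $\Omega_{r'}\times I'$ is finite and has a bound that depends on $Y$ only through $K$ and $M$. For boundary functions and scalar functions, the norm is computed on $\Gamma_N\times I'$ or on $I'$.

Let $v_j,\mathfrak p_j,N_j$ be the $j$-th time derivatives of $v$, $\mathfrak p$ and $N=N(u)$. We show by induction on $m$ that $v_j$ and $\mathfrak p_j$ are controlled in $\mathcal E$ and $\mathcal P$ for $j\le m$. This implies the theorem. It holds for $m=0$. Assume it for some $m$.

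*Step 1: the differentiated system.* The fields $\partial_t^j\nabla u$, $j\le m$, are controlled in $\mathbb W$. Let $\Psi$ be smooth on $\mathcal O$. By the chain rule,
$$\partial_t^j\Psi(\nabla u)\quad(j\le m)\qquad\text{and}\qquad\partial_t^{m+1}\Psi(\nabla u)-\Psi'(\nabla u)\nabla v_m$$
are controlled in $\mathbb W$. Consequently $\partial_t^{m+1}\Psi(\nabla u)$ is controlled in $L^p(W^{1,p})$, and its trace is controlled in $\mathcal G$.

Differentiating the equations $m$ times gives $\Lambda(v_m,\mathfrak p_m)=(F_m,G_m,b_m)$ on $\Omega_r\times I$, where
$$F_m=\partial_t^m\operatorname{div}\sigma(\nabla u),\qquad G_m=\partial_t^m\big(g-\sigma(\nabla u)n\big)-\sum_{j<m}\tbinom mj\mathfrak p_jN_{m-j},$$
$$b_m=-\sum_{j<m}\tbinom mj\langle v_j,N_{m-j}\rangle_\Gamma.$$
By the above and (7), $\dot F_m$ and $\dot G_m$ are controlled in $\mathcal F$ and $\mathcal G$.

The function $\dot b_m$ is a linear combination of terms $\langle v_j,N_i\rangle_\Gamma$ with $j\le m$ and $i\le m+1$. For $i\le m$ these are controlled in $\mathcal H$ by (7). For $i=m+1$ the term equals $B_u(v_j,v_m)$ plus a term covered by (7). Since $B_u$ depends only on the fields near $\Gamma_N$, Lemma 2.1 applies after a cut-off. Hence $\dot b_m$ is controlled in $\mathcal H$.

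*Step 2: difference quotients.* Let $\delta_h\varphi=(\varphi-\varphi(\cdot-h))/h$. Then
$$\Lambda(\delta_hv_m,\delta_h\mathfrak p_m)=\Big(\delta_hF_m,\ \ \delta_hG_m-\mathfrak p_m(\cdot-h)\,\delta_hN,\ \ \delta_hb_m-\langle v_m(\cdot-h),\delta_hN\rangle_\Gamma\Big).\tag{13}$$
The right-hand side is controlled in $\mathcal F\times\mathcal G\times\mathcal H$, uniformly for small $h$. Indeed, each difference quotient is an average of translates of the derivative, and $\dot N=N'(u)v$ is controlled in $\mathcal G$. For the last term we use Lemma 2.1 and the identity
$$\langle v_m(\cdot-h),\delta_hN\rangle_\Gamma=\int_0^1B_{u(\cdot-\varsigma h)}\big(v_m(\cdot-h),v(\cdot-\varsigma h)\big)\,d\varsigma.$$

*Step 3: localization.* Fix $\theta\in C_c^\infty(I)$ and $0<r'<r''<r$. Put $V=\theta\delta_hv_m$ and $\Pi=\theta\delta_h\mathfrak p_m$. Since $\dot v_m$ is controlled in $\mathcal F$, both $V$ and $\dot\theta\delta_hv_m$ are bounded in $L^p(\Omega_{r''}\times(0,T))$, uniformly in $h$.

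Let $\rho_i=r''-2^{-i}(r''-r')$. Choose cut-offs $\chi_i$ equal to $1$ in $\Omega_{\rho_i}$ and to $0$ outside $\Omega_{\rho_{i+1}}$, with $|\nabla^j\chi_i|\le C2^{ij}$ for $j\le2$. Then $\Lambda(\chi_iV,\Pi)$ is the right-hand side of (13) multiplied by $\theta\chi_i$, plus
$$\big(\chi_i\dot\theta\,\delta_hv_m-2\kappa\nabla V\nabla\chi_i-\kappa V\Delta\chi_i,\ 0,\ 0\big).$$
Set $X_i=\|\chi_iV\|_{\mathcal E}+\|\Pi\|_{\mathcal P}$. We have $\chi_{i+1}=1$ on the support of $\chi_i$, and interpolation gives
$$\|\nabla(\chi_{i+1}V)\|_{\mathcal F}\le C\|\chi_{i+1}V\|_{\mathcal F}^{1/2}X_{i+1}^{1/2}\le CX_{i+1}^{1/2}.$$
Therefore (10) yields
$$X_i\le C4^i+C2^iX_{i+1}^{1/2}\le\tfrac18X_{i+1}+C'4^i,$$
with $C'$ independent of $i$ and $h$. For fixed $h$ we have $X_i=O(4^i)$, so iteration gives $X_0\le2C'$. The spaces $\mathcal E$ and $\mathcal P$ are reflexive. Letting $h\to0$, we find that $v_{m+1}$ and $\mathfrak p_{m+1}$ are controlled in them. ∎

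## 4 Optimal control formulation and optimality conditions

### 4.1 Transformation of the problem

For parameters $(w,F,E)\in L^\infty(0,T)\times\mathcal F\times L^p(0,T;\mathbf D)$, consider

$$
\begin{aligned}
&\dot y_0=wy_1+E,\qquad\dot y_1=w\big(\kappa\Delta y_1+\operatorname{div}\sigma(\nabla y_0)+F\big)&&\text{in }Q,\\
&\kappa\partial_ny_1+\sigma(\nabla y_0)n+\mathfrak pN(y_0)=g&&\text{on }\Gamma_N\times(0,T),\\
&\langle y_1,N(y_0)\rangle_\Gamma=0\ \text{ in }(0,T),\qquad(y_0,y_1)(0)=(u_0,\dot u_0).
\end{aligned}\tag{14}
$$

The parameter $w$ represents a change of time. Suppose that $E=0$, $\operatorname{ess\,inf}w>0$ and $\int_0^Tw=T$, and set $\mu(t)=\int_0^tw$. Bi-Lipschitz changes of time preserve $\mathcal Y$. Hence, if $(y_0,y_1,\mathfrak p)$ solves (14), then $(y_0,y_1,\mathfrak p)\circ\mu^{-1}$ is the state of $F\circ\mu^{-1}$. The parameter $E$ will absorb fast oscillations of the force.

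### 4.2 The control-to-state mapping

Let $\bar F$ have the state $\bar Y=(\bar u,\dot{\bar u},\bar{\mathfrak p})$. Denote by $Z[f_0,f_1]$ the solution of the system (11) linearized at $\bar Y$, with $G=0$ and $b=0$. Given $\bar\tau\in(0,T)$, write $I_r=(\bar\tau-r,\bar\tau+r)$.

**Proposition 4.1.** *(i) There is a $C^\infty$ map $\mathbb S$ from a neighbourhood of $(1,\bar F,0)$ into $\bar Y+{}_0\mathcal Y$ such that $\mathbb S(w,F,E)$ solves (14), $\mathbb S(1,\bar F,0)=\bar Y$, and*
$$\mathbb S'(1,\bar F,0)(\vartheta,F,E)=Z[\vartheta\dot{\bar u}+E,\ \vartheta\ddot{\bar u}+F].$$
*In particular, the set of forces that have a state is open in $\mathcal F$.*

*(ii) Suppose that $r\le r_0$, $I_r\subset(0,T)$ and $\bar F=0$ in $\Omega_r\times I_r$. Let $\mathcal X_r$ be the space of directions $x=(\vartheta,F,E)$ such that $\vartheta$ and $E$ vanish on $I_r$ and $F$ vanishes in $\Omega_r\times I_r$. Let $P(x)$ be the pressure of $\mathbb S((1,\bar F,0)+x)$, restricted to $\overline{I_{r/2}}$. Then, for every $m\ge1$, $P$ is Fréchet differentiable at $0$ as a map from $\mathcal X_r$ into $C^m(\overline{I_{r/2}})$.*

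*Proof.* (i) For $(y_0,y_1,\mathfrak p)\in\bar Y+{}_0\mathcal Y$ close to $\bar Y$, the residuals of the first four equations of (14) define a $C^\infty$ map with values in $L^p(0,T;\mathbf D)\times\mathcal F\times{}_0\mathcal G\times{}_0\mathcal H$. This follows from Section 2.2. At the base point, its derivative with respect to the unknowns is the operator of (11), which is an isomorphism by Proposition 3.2. The implicit function theorem applies.

(ii) On a small ball of $\mathcal X_r$, the map $P$ has a bounded second derivative with values in $C^0$. By Theorem 3.5, it is also bounded with values in $C^{4m}$. The inequality $\|\varphi\|_{C^m}\le C\|\varphi\|_{C^0}^{3/4}\|\varphi\|_{C^{4m}}^{1/4}$ therefore gives
$$\|P(x)-2P(x/2)+P(0)\|_{C^m}\le C\|x\|^{3/2}.$$
In $C^0$ we have the telescoping identity
$$P(x)-P(0)-P'(0)x=\sum_{j\ge0}2^j\big(P(2^{-j}x)-2P(2^{-j-1}x)+P(0)\big).$$
The series converges in $C^m$, and its sum has norm at most $C\|x\|^{3/2}$. Thus $P'(0)$ is bounded into $C^m$ and is the Fréchet derivative in that space. ∎

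**Lemma 4.2.** *Let $F^i\in\mathcal F$ be finitely many forces, and let $\alpha_i\ge0$ have sum $1$. Assume that $F=\sum\alpha_iF^i$ has a state $Y$. Divide $(0,T)$ into $m$ equal intervals, and divide each of these in the proportions $\alpha_i$. Let $\chi_i^m$ be the indicator function of the union of the $i$-th pieces.*

*Then, for large $m$, the force $F_m=\sum\chi_i^mF^i$ has a state $Y_m$. Moreover $Y_m\to Y$ in $C([0,T];\mathbf Y)$ and $\dot u_m\to\dot u$ in $L^p(0,T;\mathbf D)$. If all the $F^i$ vanish in $\Omega_{r_*}\times(0,T)$, then also $\mathfrak p_m\to\mathfrak p$ in $C^\infty_{\rm loc}(0,T)$.*

*Proof.* For $\varphi\in C_c^\infty(Q)$, the primitives $\int_0^t(\chi_i^m-\alpha_i)\varphi$ tend to $0$ in $C([0,T];\mathbf D)$. Approximate each $F^i$ in $\mathcal F$ by such functions and use a diagonal argument. This gives
$$F_m-F=\dot E_m+R_m,\qquad E_m\to0\ \text{in }C([0,T];\mathbf D),\qquad R_m\to0\ \text{in }\mathcal F,$$
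where $E_m\in{}_0\mathcal E$ vanishes near $\partial\Omega$.

Apply Proposition 4.1 at $Y$, and set
$$(y_0^m,y_1^m,\mathfrak p_m)=\mathbb S(1,\ F+R_m+\kappa\Delta E_m,\ E_m).$$
This sequence tends to $Y$ in $\mathcal Y$. The field $u_m=y_0^m$ satisfies $\dot u_m=y_1^m+E_m$, and therefore
$$\ddot u_m=\kappa\Delta\dot u_m+\operatorname{div}\sigma(\nabla u_m)+F_m.$$
Adding $E_m$ does not affect the boundary conditions, the constraint or the initial conditions. So $Y_m=(u_m,\dot u_m,\mathfrak p_m)$ is the state of $F_m$, and the first convergences follow.

The last equation also shows that $Y_m$ is bounded in $\mathcal Y$. The final assertion then follows from Theorem 3.5 and the Arzelà–Ascoli theorem. ∎

### 4.3 The adjoint system

Assume A1–A3. Let $(\bar\xi,\bar\tau)$ be admissible, with state $\bar Y$. Let $\lambda\in\mathbb R$, and let $\nu$ be a finite measure on $\Sigma=S\times[0,T]$. For $Z=(z_0,z_1,\mathfrak q)$, put
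$$J_YZ=\int_0^T(c_{y_0}'z_0+c_{y_1}'z_1)\,dt+\phi^{(1)\prime}\big(Z(\bar\tau),Z(\bar\tau+\varepsilon),\dot{\mathfrak q}(\bar\tau),\dots,\mathfrak q^{(k)}(\bar\tau)\big)+\phi^{(2)\prime}Z(T),$$
where all derivatives are taken at the reference solution.

If $k=0$, every $(f_0,f_1)\in L^p(0,T;\mathbf D)\times\mathcal F$ is called a *test pair*. If $k\ge1$, we require in addition that $f_0=0$ on $I_r$ and $f_1=0$ in $\Omega_r\times I_r$, for some $r>0$.

**Proposition 4.3.** *There is a unique pair $(\zeta_0,\zeta_1)$ with*
$$\zeta_0\in L^{p'}\big((0,T)\setminus I_r;\mathbf D'\big),\qquad\zeta_1\in L^{p'}\big(Q\setminus(\Omega_r\times I_r)\big)\qquad\text{for all small }r>0,$$
*such that, for every test pair and $Z=Z[f_0,f_1]$,*
$$\int_0^T\big(\langle\zeta_0,f_0\rangle+\langle\zeta_1,f_1\rangle\big)\,dt=-\lambda J_YZ+\int_\Sigma\gamma'(\bar Y)Z\,d\nu.\tag{15}$$
*If $k=0$, one may take $r=0$.*

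*Proof.* For $k=0$, the right-hand side is a bounded linear form on $L^p(0,T;\mathbf D)\times\mathcal F$ by Proposition 3.2. For $k\ge1$, it is bounded on the test pairs associated with a fixed small $r$, by (S) and Proposition 4.1(ii). Since $\mathbf D$ is reflexive, this form has a unique representation by $L^{p'}$ functions. The representations for different $r$ agree by uniqueness. ∎

We call $(\zeta_0,\zeta_1)$ the adjoint state. For $\xi\in U$ and almost every $t$, the Hamiltonian is

$$H(t,\xi)=\lambda c(\bar u,\dot{\bar u},\xi)-\langle\zeta_0,\dot{\bar u}\rangle-\big\langle\zeta_1,\ \kappa\Delta\dot{\bar u}+\operatorname{div}\sigma(\nabla\bar u)+f(\xi)\big\rangle.\tag{16}$$

### 4.4 The maximum principle

**Theorem 4.4.** *Assume A1–A3, and let $(\bar\xi,\bar\tau)$ be locally optimal for (P). Then there exist $\lambda\ge0$ and a finite measure $\nu\ge0$ on $\Sigma$, not both zero, with $\nu$ supported in $\{\gamma(\bar Y)=0\}$, such that the following hold.*

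*(i) For almost every $t\in(0,T)$,*
$$H(t,\bar\xi(t))=\max_{\xi\in U}H(t,\xi).$$

*(ii) The function $t\mapsto H(t,\bar\xi(t))$ is almost everywhere equal to constants $H_-$, $H_0$ and $H_+$ on $(0,\bar\tau)$, $(\bar\tau,\bar\tau+\varepsilon)$ and $(\bar\tau+\varepsilon,T)$, respectively. Moreover*
$$(H_--H_+)(\tau-\bar\tau)\le0\qquad\text{for all }\tau\in\mathcal I.$$
*In particular, $H_-=H_+$ if $\bar\tau$ is interior to $\mathcal I$.*

*If the state constraint is nowhere active, one can take $\lambda=1$ and $\nu=0$.*

*Proof. Step 1: variations.* A *variation* consists of finitely many $U$-valued controls $\xi^i\in L^p(0,T;\Xi)$ with weights $e_i\ge0$ ($i\ge1$), together with a function $\vartheta\in L^\infty(0,T)$. We require that $\vartheta$ vanish near $\bar\tau$ and that
$$\int_0^T\vartheta=0,\qquad\int_{\bar\tau}^{\bar\tau+\varepsilon}\vartheta=0,\qquad\int_0^{\bar\tau}\vartheta\in\mathbb R_+(\mathcal I-\bar\tau).$$
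Write $\xi^0=\bar\xi$ and $c^i=c(\bar u,\dot{\bar u},\xi^i)$. To a variation we associate
$$Z=Z\Big[\vartheta\dot{\bar u},\ \ \vartheta\ddot{\bar u}+\sum_{i\ge1}e_i\big(f(\xi^i)-f(\bar\xi)\big)\Big],$$
$$j=\int_0^T\Big(\vartheta c^0+\sum_{i\ge1}e_i(c^i-c^0)\Big)dt+J_YZ,\qquad\psi=\gamma'(\bar Y)Z\in C(\Sigma).$$
The argument of $Z[\cdot,\cdot]$ is a test pair. Variations can be added and multiplied by nonnegative numbers, so the pairs $(j,\psi)$ form a convex cone $\mathcal C$.

*Step 2: realization by ordinary controls.* Put $\bar\gamma=\gamma(\bar Y)\in C(\Sigma)$, and fix $(j,\psi)\in\mathcal C$. We construct pairs $(\xi_\rho,\tau_\rho)\to(\bar\xi,\bar\tau)$ as $\rho\downarrow0$, where $\xi_\rho$ is $U$-valued, $\tau_\rho\in\mathcal I$, and $f(\xi_\rho)$ has a state $Y_\rho$, such that
$$J(\xi_\rho,\tau_\rho)=J(\bar\xi,\bar\tau)+\rho j+o(\rho),\qquad\max_\Sigma\gamma(Y_\rho)\le\rho\max_\Sigma(\bar\gamma+\psi)+o(\rho).\tag{17}$$

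For small $\rho$, let $\alpha_i=\rho e_i$ for $i\ge1$ and $\alpha_0=1-\rho\sum e_i$. Let
$$w=1+\rho\vartheta,\qquad\mu_\rho(t)=\int_0^tw,\qquad\tau_\rho=\mu_\rho(\bar\tau).$$
Then $\tau_\rho\in\mathcal I$, $\mu_\rho(\bar\tau+\varepsilon)=\tau_\rho+\varepsilon$ and $\mu_\rho(T)=T$. Moreover $\mu_\rho$ is a translation near $\bar\tau$. Define
$$\tilde Y=(\tilde y_0,\tilde y_1,\tilde{\mathfrak p})=\mathbb S\Big(w,\sum_{i\ge0}\alpha_if(\xi^i),0\Big),$$
$$\tilde J_\rho=\int_0^Tw\sum_{i\ge0}\alpha_ic(\tilde y_0,\tilde y_1,\xi^i)\,dt+\phi^{(1)}\big(\tilde Y(\bar\tau),\tilde Y(\bar\tau+\varepsilon),\dot{\tilde{\mathfrak p}}(\bar\tau),\dots,\tilde{\mathfrak p}^{(k)}(\bar\tau)\big)+\phi^{(2)}(\tilde Y(T)).$$
Proposition 4.1 and A3 give $\tilde J_\rho=J(\bar\xi,\bar\tau)+\rho j+o(\rho)$. They also give, uniformly on $\Sigma$,
$$\gamma(\tilde Y)=\bar\gamma+\rho\psi+o(\rho)\le\rho(\bar\gamma+\psi)+o(\rho),$$
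where we used $\bar\gamma\le0$.

By Section 4.1, $\tilde Y\circ\mu_\rho^{-1}$ is the state of $\sum\alpha_if(\xi^i\circ\mu_\rho^{-1})$. For fixed $\rho$, apply Lemma 4.2 to these forces. The controls
$$\xi_{\rho,m}=\sum_{i\ge0}\chi_i^m\,(\xi^i\circ\mu_\rho^{-1})$$
are $U$-valued and have states $Y_{\rho,m}$ for large $m$. Since $\chi_i^m\rightharpoonup\alpha_i$ weakly-$*$ in $L^\infty(0,T)$, that lemma and A3 give, as $m\to\infty$,
$$J(\xi_{\rho,m},\tau_\rho)\to\tilde J_\rho,\qquad\max_\Sigma\gamma(Y_{\rho,m})\to\max_\Sigma\gamma(\tilde Y),$$
$$\|\xi_{\rho,m}-\bar\xi\circ\mu_\rho^{-1}\|_{L^p}^p\to\rho\sum_{i\ge1}e_i\|(\xi^i-\bar\xi)\circ\mu_\rho^{-1}\|_{L^p}^p=O(\rho).$$
Also $\bar\xi\circ\mu_\rho^{-1}\to\bar\xi$ in $L^p(0,T;\Xi)$, by density of the continuous functions. Choose $m=m(\rho)$ so that the three limits are reached to within $\rho^2$. This proves (17).

*Step 3: separation.* By (17) and local optimality, the convex set $\{(j,\bar\gamma+\psi):(j,\psi)\in\mathcal C\}$ does not meet the open convex cone
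$$\mathcal N=\{(j,\varphi)\in\mathbb R\times C(\Sigma):j>0,\ \max\varphi<0\}.$$
The Hahn–Banach theorem gives a nonzero linear form $(j,\varphi)\mapsto\lambda j-\int\varphi\,d\nu$ that is nonnegative on $\mathcal N$ and nonpositive on that convex set. The first property gives $\lambda\ge0$ and $\nu\ge0$.

The zero variation gives $\int\bar\gamma\,d\nu\ge0$. Hence $\nu$ is supported in $\{\bar\gamma=0\}$. If this set is empty, then $\nu=0$ and we normalize $\lambda=1$. In all cases $\lambda j-\int\psi\,d\nu\le0$ on $\mathcal C$. By (15) and (16), this reads
$$\int_0^T\vartheta(t)H(t,\bar\xi(t))\,dt+\sum_{i\ge1}e_i\int_0^T\big(H(t,\xi^i(t))-H(t,\bar\xi(t))\big)\,dt\le0.\tag{18}$$

*Step 4: pointwise conditions.* Take $\vartheta=0$ and a single control $\xi^1$, equal to a fixed $\xi\in U$ on a measurable set and to $\bar\xi$ elsewhere. Then (18) gives $H(t,\xi)\le H(t,\bar\xi(t))$ almost everywhere. Let $\xi$ run through a countable dense subset of $U$. Since $H(t,\cdot)$ is continuous, (i) follows.

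Next take all $e_i=0$, and let $\vartheta$ have zero mean and compact support in one of the three intervals. Both $\vartheta$ and $-\vartheta$ are allowed, so $H(\cdot,\bar\xi)$ is constant on that interval. For a general $\vartheta$, (18) now becomes $(H_--H_+)\int_0^{\bar\tau}\vartheta\le0$. This proves (ii). ∎

**Remark.** Take $k=0$, $U=\Xi$, $\gamma\equiv-1$ and $\mathcal I=(0,T-\varepsilon)$, and let $c$ and $f$ be differentiable in $\xi$. Then (i) gives $c_\xi'-f'(\bar\xi)^*\zeta_1=0$. By (ii), the means of $H$ over $(0,\bar\tau)$ and $(\bar\tau+\varepsilon,T)$ coincide. These are the two conditions of [4, Theorem 4.9]. Here (16) is the Hamiltonian in the form it takes in the proof of [4, Proposition 4.8], before Green's formula is applied.

We ask for more smoothness of $\sigma$ than [4] does, but all the examples there have it. The time independence of $g$ is used implicitly in [4], where the sensitivity system with respect to $\tau$ contains no term coming from $g$.

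### 4.5 Maximizing the variations of the pressure

Let $\omega\subset\Omega$ be open, let $\Xi\hookrightarrow L^2(\omega)$, and let $\alpha\ge0$. With $D_\varepsilon$ as in (3), set
$$J_\varepsilon(\xi,\tau)=D_\varepsilon\mathfrak p(\tau)-\frac\alpha2\int_0^T\|\xi\|_{L^2(\omega)}^2\,dt.$$
Fix $0<T_0<T_1<T$. For $0\le\varepsilon<T_1-T_0$, let $(\mathrm P_\varepsilon)$ be problem (P) with objective $J_\varepsilon$, state constraint (2) and $\mathcal I=[T_0,T_1-\varepsilon]$. Denote its value by $V_\varepsilon$.

**Theorem 4.5.** *Assume A1 and (S). Let $\Xi$ be separable and reflexive, let $f$ be linear and bounded, and let $U$ be closed, convex and bounded. Suppose that an admissible control exists for $\beta=\beta_0$, and let $\beta\ge\beta_0$.*

*(a) Every problem $(\mathrm P_\varepsilon)$, including $(\mathrm P_0)$, has a solution.*

*(b) One has $0\le V_0-V_\varepsilon\le C\varepsilon$. If $(\mathrm P_0)$ has a solution with $\tau\in(T_0,T_1)$, then $V_0-V_\varepsilon=O(\varepsilon^2)$. Every sequence of solutions of $(\mathrm P_{\varepsilon_m})$ with $\varepsilon_m\to0$ has a subsequence that converges weakly to a solution of $(\mathrm P_0)$.*

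*(c) For each $\varepsilon$ and almost every $\beta>\beta_0$, every solution of $(\mathrm P_\varepsilon)$ satisfies Theorem 4.4 with $\lambda=1$.*

Feasibility holds, for example, when $u_0=\dot u_0=0$, $g=\sigma(0)n$ and $0\in U$. The horizon $T$, the constant $\beta$ and the set $U$ may then be arbitrarily large.

*Proof.* (a) Under (2), the singular values of $\Phi(u)$ lie in $[\beta^{-1},\beta]$, so $\nabla u$ stays in a fixed compact subset of $\mathcal O$. Also $\mathrm{Id}+u_0$ is injective. By Theorem 3.4, the admissible states are bounded in $\mathcal Y$. By Theorem 3.5, their pressures are bounded in $C^3([T_0,T_1])$.

Any sequence of admissible controls therefore has a subsequence such that $\xi_m\rightharpoonup\xi$ in $L^p(0,T;\Xi)$ and $Y_m\rightharpoonup Y$ in $\mathcal Y$. The limit $\xi$ is $U$-valued, since $U$ is closed and convex. By compactness, $\nabla u_m\to\nabla u$ in $C(\overline Q)$, and $\mathfrak p_m\to\mathfrak p$ in $C([0,T])$ and in $C^1([T_0,T_1])$.

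The term $\operatorname{div}\sigma(\nabla u_m)$ is linear in $\nabla^2u_m$, with uniformly convergent coefficients. We can thus pass to the limit in (1) and (2), and $\xi$ is admissible. If also $\tau_m\to\tau$, then $\limsup J_\varepsilon(\xi_m,\tau_m)\le J_\varepsilon(\xi,\tau)$. Applying this to a maximizing sequence proves (a).

(b) By the mean value theorem, $D_\varepsilon\mathfrak p(\tau)=\dot{\mathfrak p}(\tau')$ for some $\tau'\in[T_0,T_1]$. Hence $V_\varepsilon\le V_0$.

Let $(\xi,\tau_0)$ solve $(\mathrm P_0)$, and choose $[\tau,\tau+\varepsilon]\subset[T_0,T_1]$ containing $\tau_0$. The $C^2$ bound gives $V_\varepsilon\ge V_0-C\varepsilon$. If $\tau_0$ is interior and $\varepsilon$ is small, take $\tau=\tau_0-\varepsilon/2$. The $C^3$ bound then gives an error $O(\varepsilon^2)$.

Finally, $|J_\varepsilon-J_0|\le C\varepsilon$ on admissible pairs. So solutions of $(\mathrm P_{\varepsilon_m})$ form a maximizing sequence for $(\mathrm P_0)$, and the argument of (a) applies.

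(c) The function $\beta\mapsto V_\varepsilon(\beta)$ is finite and nondecreasing, hence differentiable almost everywhere. At a point of differentiability, $V_\varepsilon(\beta+\delta)\le V_\varepsilon(\beta)+C\delta$ for small $\delta\ge0$.

The states in (17) satisfy (2) with $\beta$ replaced by $\beta+C\rho\max(\bar\gamma+\psi)^++o(\rho)$. It follows that $j\le C'\max(\bar\gamma+\psi)^+$ on $\mathcal C$. In Step 3 of the proof of Theorem 4.4 we may therefore replace $\mathcal N$ by the larger open convex cone $\{j>C'\max\varphi^+\}$. This cone projects onto all of $C(\Sigma)$, so $\lambda=0$ would force $\nu=0$. Hence $\lambda>0$. ∎

### 4.6 Controls that reach the free boundary

**Proposition 4.6.** *Assume A1. Let $\omega$ contain $\Omega\cap B$, where $B$ is a ball centred on $\Gamma_N$. Let $U=\Xi=L^p(\omega)^d$, and let $f$ be the extension by zero.*

*(a) At any state, the derivative of the control-to-pressure map is unbounded from $L^p(\omega\times(0,T))$ into $C^\theta(I')$, for every $\theta>\frac12-\frac3{2p}$ and every nontrivial interval $I'\subset(0,T)$.*

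*(b) Without state constraint, $J_\varepsilon$ has no local maximizer, for any $\varepsilon>0$ and $\alpha\ge0$.*

The exponent in (a) is exactly the one given by the Sobolev embedding of $\mathcal P$.

*Proof.* We use the operators $\mathcal M$ and $\mathcal R$ of Section A.1. Fix $t_*\in(0,T)$. Choose a nonempty open set $\Gamma'\subset\Gamma_N$ with closure in $B$, and $\varphi\in C_c^\infty((-1,1)^2)$ with $\varphi(\cdot,0)=0$ and $\varphi_r(0,0)=1$. For small $l>0$, set
$$\varphi_l(t,r)=l^{2-3/p}\varphi\Big(\frac{t-t_*}{l^2},\frac rl\Big),\qquad F_l=(\partial_t-\kappa\partial_r^2)\varphi_l\ \frac{\mathbf 1_{\Gamma'}(x')N(x',t)}{\|N(t)\|_{L^2(\Gamma')}^2}.$$
Then $F_l$ vanishes outside $\omega$, and
$$\|F_l\|_{\mathcal F}\le C,\qquad\|F_l\|_{L^2(Q)}\le Cl^{3/2-3/p},\qquad\mathcal MF_l=(\partial_t-\kappa\partial_r^2)\varphi_l.$$

By Proposition 3.2, $(z_0,z_1,\mathfrak q_l)=Z[0,F_l]$ is bounded in $\mathcal Y$ and vanishes for $t\le t_*-l^2$. Hence $z_0\to0$ in $L^p(0,t_*;\mathbf D)$ and, by interpolation, $z_1\to0$ in $L^p(0,t_*;C^1(\overline\Omega))$. From (12) and (20) we get
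$$\|\mathcal Kz_0\|_{t_*}+\|\mathcal Rz_1\|_{\mathcal F^1_{t_*}}\to0.$$
Apply (6) to $\mathcal Mz_1-\varphi_l$ and use (19). This gives
$$a\mathfrak q_l-\kappa\partial_r\varphi_l(\cdot,0)\to0\quad\text{in }\mathcal P_{t_*}\hookrightarrow C^{1/2-3/(2p)}([0,t_*]).$$
The function on the left vanishes at $t_*-l^2$. Therefore
$$a(t_*)\mathfrak q_l(t_*)=(\kappa+o(1))\,l^{1-3/p}.$$
Since $\mathfrak q_l(t_*-l^2)=0$, this proves (a).

Suppose that $(\bar\xi,\bar\tau)$ is a local maximizer of $J_\varepsilon$, and take $t_*=\bar\tau+\varepsilon$. By Proposition 4.1(i), the derivative of $J_\varepsilon$ in the direction $F_l$ vanishes. For $l^2<\varepsilon$ this means
$$\mathfrak q_l(t_*)=\varepsilon\alpha\int_0^T\!\!\int_\omega\bar\xi\cdot F_l=O(l^{3/2-3/p}),$$
which contradicts the asymptotics above. ∎

## 5 Conclusion

The optimality conditions of [4] hold without smallness of the data, and they strengthen to a maximum principle with control and state constraints. When the control stays away from the free boundary, the time derivative of the pressure is a well-defined objective, and Theorem 4.5 justifies its approximation by difference quotients. The damping is essential to our proofs, and no estimate is claimed to be uniform as $\kappa\to0$. We have not addressed global solvability for all large forces, nor the coupling with the electrical activity of the tissue.

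## A Appendix: proofs of intermediate results

### A.1 Proof of Proposition 3.1

*Reduction to one space dimension.* In the coordinates $(x',r)$ on $\Omega_{r_0}$ we have $\Delta=\partial_r^2+\mathcal A$. Here $\mathcal A$ is the sum of a smooth multiple of $\partial_r$ and a second-order operator in $x'$ with smooth coefficients.

Fix a smooth function $\eta(r)$ equal to $1$ near $0$ and to $0$ near $r_0$. Define
$$(\mathcal Mv)(t,r)=\eta(r)\int_{\Gamma_N}v(x'-rn(x'),t)\cdot N(x',t)\,dx'.$$
Let $\Lambda(v,\mathfrak q)=(F,G,b)$ and $z=\mathcal Mv\in\mathcal E^1$. Since $\partial_r=-\partial_n$ at $r=0$, differentiation gives
$$\dot z-\kappa z_{rr}=\mathcal MF+\mathcal Rv,\qquad z|_{r=0}=b,\qquad a\mathfrak q=\kappa z_r|_{r=0}+\langle G,N\rangle_\Gamma,\tag{19}$$
where, with the brackets taken at fixed $r$,
$$\mathcal Rv=\kappa\eta\langle\mathcal Av,N\rangle_\Gamma-\kappa\langle2\eta'\partial_rv+\eta''v,N\rangle_\Gamma+\eta\langle v,\dot N\rangle_\Gamma.$$

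By spectral truncation on $\Gamma_N$, the $H^{1/2}$ bound in (9) lets us write $N(t)$ as a field that is arbitrarily small in $L^2(\Gamma_N)$ plus a field that is bounded in $H^2(\Gamma_N)$. Against the second field we integrate the tangential derivatives by parts. For the last term of $\mathcal Rv$ we use the trace inequality on the surfaces $r=\text{const}$. We obtain, for every $\delta>0$,
$$\|\mathcal Rv(t)\|_{L^p(0,r_0)}\le\delta\|v(t)\|_{W^{2,p}}+C_\delta\big(1+\|\dot N(t)\|_{L^2(\Gamma_N)}\big)\|v(t)\|_{W^{1,p}}.\tag{20}$$

*Proof of (i).* Let $A(t)$ be the sum in parentheses in (8). The map $\mathcal M$ is bounded from $\mathcal F_t$ into $\mathcal F_t^1$. By interpolation, $\|z|_{t=0}\|_{W^{2-2/p,p}}\le C\|v(0)\|_{\mathbf D_1}$. Both $N$ and $1/a$ are $C^{1/2}$ in time, with norms controlled by (9). Hence (6) and (19) give
$$\|\mathfrak q\|_{\mathcal P_t}\le C\big(A(t)+\|\mathcal Rv\|_{\mathcal F^1_t}\big).$$
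Moreover $\|\mathfrak qN\|_{\mathcal G_t}\le C(A(t)+\|\mathfrak q\|_{\mathcal P_t})$.

Set $X(t)=\|v\|_{\mathcal E_t}+\|v(t)\|_{\mathbf D_1}+\|\mathfrak q\|_{\mathcal P_t}$. By (5), $X(t)\le C(A(t)+\|\mathcal Rv\|_{\mathcal F_t^1})$. Using (20) with $\delta$ small, and $\mathbf D_1\hookrightarrow W^{1,p}(\Omega)$, we get
$$X(t)^p\le CA(t)^p+C\int_0^t\big(1+\|\dot N\|_{L^2(\Gamma_N)}\big)^pX^p.$$
Gronwall's lemma gives (8).

*Proof of (ii).* The last term of (8) is at most $C\|\mathfrak q\|_{L^p(0,t)}$. If $\mathfrak q(0)=0$, Morrey's inequality gives $|\mathfrak q(t')|\le C\|\mathfrak q\|_{\mathcal P_{t'}}$, uniformly in $t'$. A second application of Gronwall's lemma yields (10).

It remains to prove surjectivity. For $\mathfrak q\in{}_0\mathcal P$, let $v_{\mathfrak q}\in{}_0\mathcal E$ solve the homogeneous heat equation with $\kappa\partial_nv_{\mathfrak q}=-\mathfrak qN$. By (M2), it suffices to show that
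$$\mathcal T:{}_0\mathcal P\to{}_0\mathcal H,\qquad\mathcal T\mathfrak q=\langle v_{\mathfrak q},N\rangle_\Gamma,$$
is onto. By (19), $\mathcal T\mathfrak q$ is the value at $r=0$ of the solution $z\in{}_0\mathcal E^1$ of
$$\dot z-\kappa z_{rr}=\mathcal Rv_{\mathfrak q},\qquad\kappa z_r|_{r=0}=a\mathfrak q.$$
The contribution of the boundary datum is an isomorphism from ${}_0\mathcal P$ onto ${}_0\mathcal H$, by the two statements of (M3). The contribution of the source is compact. Indeed, $\mathcal E$ embeds compactly in $C([0,T];W^{1,p}(\Omega))$, so (20) shows that $\mathcal R:\mathcal E\to\mathcal F^1$ is compact.

Thus $\mathcal T$ is Fredholm of index zero. It is injective by (10), hence onto. ∎

### A.2 Proof of Theorem 3.4

Write $v=\dot u$ and $N=N(u)$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. Constants depend only on $K$, $M$ and the fixed data. For $\varphi\in H^1(\Omega)$ vanishing on $\Gamma_D$, and almost every $t$,
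$$\int_\Omega\dot v\cdot\varphi+\int_\Omega\big(\kappa\nabla v+\sigma(\nabla u)\big):\nabla\varphi+\mathfrak p\langle N,\varphi\rangle_\Gamma=\int_\Omega F\cdot\varphi+\langle g,\varphi\rangle_\Gamma.\tag{21}$$
For $\varphi=v$ the pressure term vanishes. Since $\sigma(\nabla u)$ is bounded, Poincaré's inequality gives $\int_0^T\|\nabla v\|^2\le C$.

*Step 1: a bound for the pressure.* On $\Gamma_D$ we have $\operatorname{cof}(\Phi(u))n=n$, because $u=0$ there. Piola's identity then gives
$$\langle\mathrm{Id}+u,N\rangle_\Gamma=d\int_\Omega\det\Phi(u)-\int_{\Gamma_D}x\cdot n.$$
By the volume constraint, this quantity is a constant $m_0$.

We claim that $m_0\ne0$. The map $\mathrm{Id}+u_0$ is an orientation-preserving $C^1$ diffeomorphism of $\overline\Omega$ onto the closure of a connected domain. Let $\mathrm v_0$ be the volume enclosed by the outer boundary of that domain, and let $\mathrm v_1,\mathrm v_2,\dots$ be the volumes of its holes. By Nanson's formula and the divergence theorem, $m_0/d$ is the sum of a nonempty subfamily of $(\mathrm v_0,-\mathrm v_1,-\mathrm v_2,\dots)$. Since $\mathrm v_0>\sum_{i\ge1}\mathrm v_i$, this sum is not zero.

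Take $\varphi=\chi\,(\mathrm{Id}+u)$ in (21), with $\chi=1$ near $\Gamma_N$ and $\chi=0$ near $\Gamma_D$. This field is bounded in $H^1(\Omega)$, so
$$|\mathfrak p|\le C\big(1+\|\dot v\|+\|\nabla v\|+\|F\|\big).\tag{22}$$

*Step 2: a second energy estimate.* Take $\varphi=\delta_hv$ in (21), where $\delta_h$ is the backward difference quotient, and integrate over $(h,t)$. We have $\nabla v:\delta_h\nabla v\ge\frac12\delta_h|\nabla v|^2$. The constraint gives
$$\langle N,\delta_hv\rangle_\Gamma=-\langle\delta_hN,v(\cdot-h)\rangle_\Gamma,$$
which tends to $-B_u(v,v)$ in $L^1$ as $h\to0$. Sum by parts in the stress term and let $h\to0$, using $v\in C([0,T];H^1(\Omega))$. We obtain
$$\int_0^t\|\dot v\|^2+\Big[\frac\kappa2\|\nabla v\|^2+\int_\Omega\sigma(\nabla u):\nabla v-\langle g,v\rangle_\Gamma\Big]_0^t\le\int_0^t\Big(\int_\Omega\big(F\cdot\dot v+(\sigma'(\nabla u)\nabla v):\nabla v\big)+\mathfrak pB_u(v,v)\Big).$$
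By the volume form of (4), $|B_u(v,v)|\le C\|\nabla v\|^2$. With (22) and Young's inequality, this yields
$$\int_0^t\|\dot v\|^2+\|\nabla v(t)\|^2\le C+C\int_0^t\|\nabla v\|^4.$$
Since $\|\nabla v\|^2$ is already bounded in $L^1(0,T)$, Gronwall's lemma applies. It bounds $\dot v$ in $L^2(Q)$ and $v$ in $L^\infty(0,T;H^1)$. By (22), $\mathfrak p$ is bounded in $L^2(0,T)$.

*Step 3: the $H^2$ estimate.* Elliptic regularity for the Laplacian at fixed time gives
$$\|v\|_{H^2}\le C\big(\|\dot v\|+\|F\|+(1+|\mathfrak p|)(1+\|u\|_{H^2})\big).$$
Since $u(t)=u_0+\int_0^tv$, Gronwall's lemma bounds $u$ in $L^\infty(0,T;H^2)$. Then $v$ is bounded in $L^2(0,T;H^2)$.

*Step 4: the $L^p$ estimate.* Let $q\in(3,p]$, and suppose that
$$\nabla v|_{\Gamma_N}\ \text{ is bounded in }\ L^2(0,T;L^q(\Gamma_N))\cap L^q(0,T;L^2(\Gamma_N)).\tag{23}$$
In this paragraph all the spaces of Section 2.2 are taken with the exponent $q$. We have $|N|\ge1/C$ and $|\dot N|+|\partial_t\sigma(\nabla u)|\le C|\nabla v|$. Together with Step 3 and (23), this bounds the quantity (9). It also bounds $\sigma(\nabla u)n$ in $C^{1/2}([0,T];L^q(\Gamma_N))$. The boundary condition gives $|\mathfrak p|\le C(1+\|\nabla v\|_{L^2(\Gamma_N)})$, so $\mathfrak p$ is bounded in $L^q(0,T)$. Apply (8) to
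$$\Lambda(v,\mathfrak p)=\big(F+\operatorname{div}\sigma(\nabla u),\ g-\sigma(\nabla u)n,\ 0\big).$$
This gives
$$\|v\|_{\mathcal E_t}^q+\|\mathfrak p\|_{\mathcal P_t}^q\le C+C\int_0^t(1+|\mathfrak p|^q)\big(1+\|u\|_{W^{2,q}}^q\big).$$
Since $\|u(t)\|_{W^{2,q}}\le C+C\|v\|_{\mathcal E_t}$, Gronwall's lemma bounds $Y$ in $\mathcal Y$ with exponent $q$.

It remains to verify (23). We have $H^{1/2}(\Gamma_N)\hookrightarrow L^4(\Gamma_N)$ for $d\le3$, and
$$\|\nabla v\|_{L^2(\Gamma_N)}^2\le C\|v\|_{H^1}\|v\|_{H^2}.$$
So Steps 2 and 3 give (23) for $q=\min(p,4)$. This completes the proof if $p\le4$.

If $p>4$, the bound with exponent $4$ shows that $\nabla v$ is bounded in $L^4(0,T;C(\overline\Omega))$. By (M1), its trace is bounded in $C([0,T];L^4(\Gamma_N))$. Hence (23) holds with $q=p$. ∎
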